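# The LP Relaxation of Cardinality-Constrained Segmentation under Gaussian Noise: Nearly Exact in Two Dimensions, Not in Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider two-label segmentation with attractive binary constraints and a global constraint that prescribes the number of foreground pixels. Its LP relaxation can leave all $N$ pixels undecided, yet on a noisy image it was observed to miss the prescribed number by only a few. We ask whether the noise alone accounts for this. On the 4-connected square grid it does. Let an arbitrary image be corrupted by independent Gaussian noise of fixed positive variance, and let the edge weights lie in $[0,1]$ and not depend on the noise. Then with high probability, for all cardinalities at once, every fixed point of max-sum diffusion leaves $O(\log N)$ pixels undecided. This order is attained. Under the same assumptions, a deterministic algorithm finds the exact constrained optimum, with high probability by one parametric max-flow and $N^{1+o(1)}$ further operations. In three dimensions and for weak noise, we give a volume on which a constant fraction of the voxels stays undecided for some cardinalities.

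**Index Terms**—weighted constraint satisfaction, linear programming relaxation, global constraint, cardinality constraint, max-sum diffusion, supermodularity, parametric max-flow, random field Ising model

## 1 Introduction

We study the following problem: label the pixels of an image by 0 and 1 so that a sum of unary and attractive binary constraints is maximal and exactly $n$ pixels get label 1. Without the last condition this is a minimum cut problem. With it, the problem contains minimum bisection of grid graphs with holes, which is as hard as bisection of planar graphs [8].

Werner [1, Example 5] used this problem to show how max-sum diffusion handles a global constraint. On an image with Gaussian noise, and for $n$ between 2000 and 9000, the labelings read off from the relaxation missed $n$ by 4 to 32 pixels. Nothing of this kind holds in the worst case, since on a constant noiseless image no pixel is decided. It is therefore natural to ask whether the success was due to that particular image or to the noise, and whether the remaining error can be removed.

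We answer this for Gaussian noise of a fixed variance $\sigma^2>0$ and edge weights in $[0,1]$ that do not depend on the noise. The underlying image may be chosen by an adversary. Our contributions are these:

**Few undecided pixels:** On a square grid with $N$ pixels, with high probability, every local optimum of the bound leaves $O(\log N)$ pixels undecided, for every $n$. The expected number, averaged over $n$, is $O(1)$. The bound exceeds the true optimum by $O(\sqrt{\log N})$. This improves to $O(N^{-1}\log^2N)$ if the contrast is bounded and $n/N$ is bounded away from 0 and 1 (§5).

**An exact algorithm:** The relaxed solution can be turned into an exact one by a deterministic algorithm. It is always correct. With high probability it needs $N^{1+o(1)}$ arithmetic operations after one parametric max-flow (§6).

**Failure in three dimensions:** For a uniform cube in a bright frame and small $\sigma$, with high probability at least $N/5000$ voxels are undecided for some $n$ (§7).

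### 1.1 Other Works

Dualizing the cardinality constraint by one multiplier leads to parametric max-flow [2], [3]. This solves the problem for the cardinalities that occur at breakpoints [4], [5]. Lim et al. [4] enlarge the set of such cardinalities by decomposing the image, and Mezuman et al. [6] tighten the relaxation by coupling the global constraint to clusters. We know of no published bound on the distance between these cardinalities for noisy images, and of no published polynomial guarantee for the remaining ones. Dynamic programming over rows takes time $2^{O(\sqrt N)}$. Our input model is that of smoothed analysis [9], with noise of constant size.

In statistical physics, our objective is the energy of the random field Ising model. Imry and Ma [10] predicted, and Aizenman and Wehr [11] proved, that noise destroys long-range order in two dimensions. The influence of the boundary was later shown to decay polynomially [12] and exponentially [13], [14]. These theorems concern a constant image with translation-invariant weights. For inhomogeneous systems, Dario et al. [15] obtain the rate $(\log\log L)^{-1/4}$ in a box of side $L$, which is too slow for our purpose.

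We therefore prove the estimate that we need in §4. Its first step (Proposition 3) is from [11], [12]. Comparing the undetermined pixels before and after a shift of the data is an idea of Ding and Xia [13]. That the noise yields a gain accumulated over many scales appears, in a different form, in Ding and Wirth [16].

In three dimensions, long-range order survives weak noise [17]. This alone does not imply that many voxels switch at a single breakpoint. We obtain that by the method of Ding and Zhuang [18].

## 2 Notation and Problem Formulation

Let $V=\{1,\dots,m\}^2$ be the 4-connected grid and $N=m^2$. A **labeling** $x\in\{0,1\}^V$ is identified with the set of pixels labeled 1, and $|x|$ is its size. For $0<n<N$, the problem is

$$\max\{F(x)\mid |x|=n\},\qquad F(x)=\sum_v h_vx_v-\sum_{uv}c_{uv}|x_u-x_v| \tag{1}$$

where the second sum is over the edges and $c_{uv}\in[0,1]$. The data are

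$$h_v=a_v+\sigma Z_v \tag{2}$$

where the **image** $a\in\mathbb R^V$ and the weights $c$ are arbitrary but fixed, and the $Z_v$ are independent standard normal variables. In [1, Example 5], $c\equiv1$ and $h_v$ is an affine function of the observed intensity, so it has the form (2).

We write $h(S)=\sum_{v\in S}h_v$, and $c(S,S')$ for the total weight of the edges between $S$ and $S'$. Unless stated otherwise, constants $C$ and those hidden in $O(\cdot)$ and $o(\cdot)$ depend only on $\sigma$.

We often use the following **monotonicity** of supermodular problems [19]. If the labels outside a set are fixed, the maximizers inside it form a lattice. Its least and greatest elements are non-decreasing in $h$ and in the fixed labels.

For $\lambda\in\mathbb R$, let

$$F_\lambda(x)=F(x)-\lambda|x|,\qquad M(\lambda)=\max_xF_\lambda(x),\qquad \Delta_\lambda(x)=M(\lambda)-F_\lambda(x)$$

For pairwise disjoint $y,S,S'$ we have

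$$\Delta_\lambda(y\cup S)+\Delta_\lambda(y\cup S')=\Delta_\lambda(y)+\Delta_\lambda(y\cup S\cup S')+2c(S,S') \tag{3}$$

By monotonicity, each pixel has a **threshold** $\lambda_v$ such that the least maximizer of $F_\lambda$ is $\{v\mid\lambda_v>\lambda\}$ and the greatest is $\{v\mid\lambda_v\ge\lambda\}$. Clearly $|\lambda_v-h_v|\le4$. All thresholds are found by one parametric max-flow [2]. They form the total variation denoising of $h$ [7].

**Definition 1.** *A* **jump** *is a non-empty set $S=\{v\mid\lambda_v=\lambda\}$. It* **skips** *$n$ iff $|y|<n<|y|+|S|$, where $y=\{v\mid\lambda_v>\lambda\}$.*

**Example 1.** Let $\sigma=0$, $a\equiv0$ and $c\equiv1$. Then $V$ is a single jump, which skips every $n$. □

## 3 Local Optima of the Bound

As in [1], we write (1) as a sum of unary constraints, binary constraints, and a global constraint equal to $0$ if $|x|=n$ and $-\infty$ otherwise. A reparameterization moves functions of single variables between the unary constraints and the others. The **bound** is the sum of the maxima of the reparameterized constraints. Joint states attaining these maxima are **active**.

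A reparameterization is a **local optimum** iff enforcing generalized arc consistency on the active joint states does not delete them all. Fixed points of max-sum diffusion and optima of the dual LP are local optima [1, Theorems 10, 12]. A pixel is **undecided** iff both of its states survive.

The two statements of this section hold on any graph.

**Proposition 1.** *Almost surely, no $F_\lambda$ has more than two maximizers and every jump is connected.*

*Proof:* A lattice with at least three elements contains a chain $y\subset y\cup S\subset y\cup S\cup S'$ with $S,S'$ disjoint and non-empty. If all three labelings maximize $F_\lambda$, then $h(S)-\lambda|S|$ and $h(S')-\lambda|S'|$ equal constants determined by the chain. Eliminating $\lambda$ gives one of finitely many non-trivial linear equations in $h$, which has probability zero. If a jump were disconnected, (3) would give a third maximizer. □

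**Theorem 2.** *At every local optimum the bound equals $\min_\lambda[M(\lambda)+\lambda n]$. Almost surely, the following holds for all local optima. If a jump skips $n$, it is the set of undecided pixels. Otherwise no pixel is undecided and the surviving labeling solves (1).*

*Proof:* Let $y\subseteq y'$ consist of the lowest and the highest surviving states. Reparameterized binary constraints are supermodular, so their active pairs are closed under minimum and maximum. By arc consistency, $y$ and $y'$ are thus active in all unary and binary constraints, as in [1, Theorem 16].

Let $g(x)=g_0+\sum_vg_vx_v$ be the function added to the global constraint. The other constraints sum to $F-g$. Hence $y$ and $y'$ maximize $F-g$, and this maximum is the contribution of those constraints to the bound.

The active states of the global constraint select $n$ largest numbers $g_v$. Let $\lambda$ be the $n$-th largest. Then $g_v\ge\lambda$ on $y'$ and $g_v\le\lambda$ outside $y$. So $y$ and $y'$ maximize $g(x)-\lambda(|x|-n)$ over all labelings, and this maximum is the contribution of the global constraint.

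Adding up, $y$ and $y'$ maximize $F_\lambda$ and the bound is $M(\lambda)+\lambda n$. Surviving states of the global constraint lie between $y$ and $y'$. Hence $|y|\le n\le|y'|$, which means that $\lambda$ minimizes the convex function $M(\lambda)+\lambda n$.

If $y=y'$, this labeling solves (1). If not, an undecided pixel takes both labels in surviving states of the global constraint, so $|y|<n<|y'|$. The rest follows from Proposition 1. □

Our question is thus one about the size of jumps.

## 4 Influence of the Boundary

In this section, $a$ and $c$ are arbitrary on all of $\mathbb Z^2$ and $\lambda$ is absorbed in $a$. For finite $\Lambda\subset\mathbb Z^2$, let $H(x)$ be the sum of the terms of $F$ that involve a pixel of $\Lambda$. Let $x^1(\Lambda)$ be its greatest maximizer with all outside labels 1, and $x^0(\Lambda)$ its least maximizer with all outside labels 0. Put

$$D(\Lambda)=\{v\in\Lambda\mid x^1_v(\Lambda)\ne x^0_v(\Lambda)\},\qquad G(\Lambda)=H(x^1(\Lambda))-H(x^0(\Lambda))$$

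By monotonicity, maximizers for any outside labels lie between $x^0(\Lambda)$ and $x^1(\Lambda)$. Hence

$$\Lambda'\subseteq\Lambda\implies D(\Lambda)\cap\Lambda'\subseteq D(\Lambda') \tag{4}$$

The function $G(\Lambda)$ is continuous and piecewise linear in $h$. Its gradient is almost everywhere the indicator of $D(\Lambda)$, so it is non-decreasing.

Let $Q$ be a square of side $L=3^j$, $j\ge2$, centered at the origin. For odd $k$, let $kQ$ be the concentric square of side $kL$. Put

$$\Omega=7Q\setminus Q,\qquad R=5Q\setminus3Q,\qquad D=D(\Omega),\qquad G=G(\Omega)$$

Let $M^{\alpha\beta}$ be the maximum of $H$ on $\Omega$ with label $\alpha$ on $Q$ and label $\beta$ outside $7Q$. The **tension** is

$$T=M^{11}+M^{00}-M^{10}-M^{01}$$

**Proposition 3.** *We have $T\ge0$ and $\mathbb E|D(7Q)\cap Q|\le L\,\mathbb ET/(2\sigma)$.*

*Proof:* If $h>4$ on $Q$ then $G(7Q)=M^{11}-M^{10}$. If $h<-4$ on $Q$ then $G(7Q)=M^{01}-M^{00}$. As $G(7Q)$ is non-decreasing, $T\geq 0$ and $G(7Q)$ always lies within $T/2$ of a number that does not depend on the data in $Q$. Neither does $T$. Gaussian integration by parts gives

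$$\sigma\,\mathbb E|D(7Q)\cap Q|=\mathbb E[G(7Q)Z(Q)]\le\tfrac12\,\mathbb ET\cdot\mathbb E|Z(Q)|\le\tfrac12L\,\mathbb ET\qquad\square$$

We will show that $\mathbb ET$ is much smaller than $\mathbb E|D\cap R|/L$. If it were not, many pixels would stay in $D$ when the data are shifted by about $1/\ell$ on a square of side $\ell$ (§4.1). This can happen only for a few scales $\ell$ (§4.2).

### 4.1 Pixels That Carry the Tension

Form a graph on $D\cup\{s,s'\}$ by contracting $Q$ to a node $s$, contracting the outside of $7Q$ to a node $s'$, and deleting $\Omega\setminus D$. Let $\operatorname{cut}(W)$ be the weight of the edges leaving $W$ in this graph. Let $z=x^0(\Omega)$. Switching $W$ to label 1 in $z$ changes $H$ by $b(W)-\operatorname{cut}(W)$, where

$$b_v=h_v+\sum_{u\in\Omega\setminus D}c_{uv}(2z_u-1) \tag{5}$$

for $v\in D$, the sum being over neighbors of $v$. For $s$ and $s'$ the term $h_v$ is omitted.

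Optimality of $x^0(\Omega)$ and $x^1(\Omega)$ gives $|b(W)|\le\operatorname{cut}(W)$ for all $W\subseteq D$. All four maxima $M^{\alpha\beta}$ are attained by switching some set. Writing them out, and complementing the set in $M^{01}$, gives $T=\tau^+-\tau^-$ where

$$\tau^\pm=\pm\min_{W\subseteq D}\,[\operatorname{cut}(W\cup\{s\})\mp b(W)]$$

By the max-flow min-cut theorem, there are flows $p^\pm$ with $|p^\pm_{uv}|\le c_{uv}$, net outflow $b_v$ at each $v\in D$, and net outflow $\tau^\pm$ at $s$. Put $p=(p^++p^-)/2$ and $f=(p^+-p^-)/2$. Then $p$ has outflow $b_v$ at each $v\in D$, and $f$ is a flow of value $T/2$ from $s$ to $s'$. Since $|p|+|f|\le c$,

$$\sum_{uv\text{ leaving }W}|f_{uv}|\le\operatorname{cut}(W)-|b(W)|\qquad\forall W\subseteq D \tag{6}$$

Below, a prime on $D$, $G$, $H$, $z$ or $\theta$ refers to other data $h'$.

**Proposition 4.** *There are weights $w_v\in[0,2]$, determined by $h$, supported on the pixels of $D$ with $\big|\|v\|_\infty-2L\big|<L/6$, and summing to $TL/6$, with the following property. If $h'\ge h$ or $h'\le h$, then every square $B$ of side $\ell$ satisfies*

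$$w(B\setminus D')\le\ell\,|G'-G|$$

*Proof:* Discard the cycles of $f$ and decompose the rest into simple paths from $s$ to $s'$ of total weight $T/2$. On each path, mark the first pixel at each of the $L/3$ permitted values of $\|v\|_\infty$. Let $w_v$ be the weight of the paths on which $v$ is marked. Then $w_v\le2$ and the sum is $TL/6$.

Let $h'\ge h$, the other case being symmetric. Put $y=x^1(\Omega)$ and $W=D\setminus D'$. By monotonicity, $y\cap z'$ is $z$ with $W$ switched to 1. Supermodularity and $h'\ge h$ give

$$H(y)-H(y\cap z')\le H'(y\cup z')-H'(z')\le G'$$

Hence $\operatorname{cut}(W)-b(W)=H(z)-H(y\cap z')\le G'-G$. By (6), the paths that meet $W$ have total weight at most $G'-G$. Each has at most $\ell$ marked pixels in $B$. □

### 4.2 Potentials at Different Scales

Let $\eta_{uv}(t)=\max_{|q|\le c_{uv}}(qt-q^2/2)$. The derivative of this convex function is $[t]_{uv}$, the number $t$ clipped to $[-c_{uv},c_{uv}]$. For $r>0$, the **potential** $\theta^r$ is the unique minimizer of

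$$\Psi_r(\theta)=\frac{\|\theta\|^2}{2r^2}-\sum_{v\in D}b_v\theta_v+\sum_{uv\text{ in }D}\eta_{uv}(\theta_u-\theta_v)$$

over the functions on $D$ that vanish outside $R$. We write $\|\theta\|_B^2$ for the sum of $\theta_v^2$ over $B\cap D$.

For a square $B$ of side $\ell$, let $\psi_B(v)=\max\{0,\,1-\operatorname{dist}_\infty(v,B)/\ell\}$.

**Proposition 5.** *(a) For every $r_0>0$ and $r_i=3^ir_0$,*

$$\sum_{i\ge0}\|\theta^{r_i}\|^2/r_i^2\le5|D\cap R|$$

*(b) Let $3B\subseteq R$ and $h'=h+t\psi_B$ with $t\ne0$. Let $\theta,\theta'$ be the potentials of $h,h'$ for the same $r$. Then*

$$|B\cap D\cap D'|\le\frac{3r^2}{\ell^2}|D\cap3B|+\frac{3}{t^2r^4}\big(\|\theta\|_B^2+\|\theta'\|_B^2\big)$$

*Proof:* (a) Take $q=p_{uv}$ in the definition of $\eta_{uv}$ on the edges meeting $D\cap R$. The terms linear in $\theta$ cancel, because $p$ has outflow $b$. Hence $-2|D\cap R|\le\min\Psi_r\le0$. On the other hand,

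$$\min\Psi_{3r}\le\Psi_{3r}(\theta^r)=\min\Psi_r-\tfrac49\|\theta^r\|^2/r^2$$

Summing over $i$ proves the claim.

(b) Let $K=D\cap D'$ and $\psi=\psi_B$. We prove the bound with $|K\cap3B|$ in place of $|D\cap3B|$. It is then symmetric in $h$ and $h'$, so assume $t>0$.

For $u\in\Omega\setminus D$, set $\theta_u=+\infty$ if $z_u=1$ and $\theta_u=-\infty$ if $z_u=0$, and likewise for $\theta'$. By (5), stationarity of $\Psi_r$ reads

$$\theta_v/r^2+\sum_{u\sim v}[\theta_v-\theta_u]_{uv}=h_v\qquad\forall v\in D\cap R$$

On $K$, put $d=\theta+tr^2\psi-\theta'$ and $d^+=\max\{d,0\}$. Both vanish outside $R$. Subtracting the equations for $h$ and $h'$ gives

$$d_v/r^2+\sum_{u\sim v}q_{vu}=0\qquad\forall v\in K\cap R \tag{7}$$

where $q_{vu}=[\theta_v-\theta_u]_{uv}-[\theta'_v-\theta'_u]_{uv}$. Multiply (7) by $d_v^+$ and sum over $v$.

If $u\notin K$ then, by monotonicity, $\theta_u=-\infty$ or $\theta'_u=+\infty$. In both cases $q_{vu}\ge0$.

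For an edge inside $K$, let $\nabla$ denote the difference along it. Then $q_{vu}=\alpha(\nabla d-tr^2\nabla\psi)$ for some $\alpha\in[0,1]$. Since $\nabla d\,\nabla d^+\ge(\nabla d^+)^2$, the edge contributes

$$q_{vu}\nabla d^+\ge\alpha\big[(\nabla d^+)^2-tr^2|\nabla\psi||\nabla d^+|\big]\ge-\tfrac14(tr^2\nabla\psi)^2$$

Now $|\nabla\psi|\le1/\ell$, and $\nabla\psi=0$ unless both ends lie in $3B$. Therefore

$$\|d^+\|^2\le(tr^2)^2\,(r/\ell)^2\,|K\cap3B|$$

Finally, $tr^2\le d_v^++|\theta_v|+|\theta'_v|$ for $v\in B\cap K$. Square this and sum over $v$. □

### 4.3 Decay of the Influence

**Proposition 6.** *We have $\mathbb ET\le Cj^{-1/5}\,\mathbb E|D\cap R|/L$.*

*Proof:* Let $\varepsilon=j^{-1/5}$, let $\ell=3^i$ with $0\le i\le j-2$, and let $r=\varepsilon\ell$. Tile the plane by squares of side $\ell$. Let $B$ be a tile meeting the band in Proposition 4, so that $3B\subseteq R$.

Put $e=\psi_B/\|\psi_B\|$, where $\ell\le\|\psi_B\|\le3\ell$. Let $\xi=\langle Z,e\rangle$ and let $\xi^*$ be an independent standard normal variable. Define

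$$\xi_\alpha=\xi\cos\alpha+\xi^*\sin\alpha,\qquad h^\alpha=h+\sigma(\xi_\alpha-\xi)e,\qquad h'=h^\varepsilon$$

Each $h^\alpha$ has the law of $h$, and $d\xi_\alpha/d\alpha$ is a standard normal variable independent of $h^\alpha$. Integrating the gradient of $G$ along this curve gives

$$\mathbb E|G'-G|\le\varepsilon\sigma\,\mathbb E|D\cap3B|/\ell \tag{8}$$

Given $h$, the variable $\xi_\varepsilon-\xi$ is normal with standard deviation $\sin\varepsilon\ge\varepsilon/2$. So with conditional probability at least $1/2$ its absolute value is at least $\varepsilon/4$. On this event $h'=h+t\psi_B$ with $|t|\ge\sigma\varepsilon/(12\ell)$.

We have $w(B)\le w(B\setminus D')+2|B\cap D\cap D'|$. Take the expectation over the above event, and use (8) and Propositions 4 and 5(b). Since $\theta'$ has the law of $\theta$,

$$\mathbb Ew(B)\le C\varepsilon\,\mathbb E|D\cap3B|+C\varepsilon^{-4}\,\mathbb E\|\theta^r\|_B^2/r^2$$

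Sum over the tiles, average over the $j-1$ values of $i$, and apply Proposition 5(a). This yields

$$L\,\mathbb ET\le C(\varepsilon+\varepsilon^{-4}/j)\,\mathbb E|D\cap R|\qquad\square$$

**Theorem 7.** *As $j\to\infty$, $\mathbb E|D(7Q)\cap Q|\to0$ uniformly in $a$ and $c$.*

*Proof:* Let $\rho_j$ be the supremum of this expectation over $a$ and $c$. The ring $R$ consists of 144 squares $Q'$ of side $L/3$, each with $7Q'\subseteq\Omega$. By (4), $\mathbb E|D\cap R|\le144\rho_{j-1}$. Propositions 3 and 6 give $\rho_j\le Cj^{-1/5}\rho_{j-1}$. □

## 5 Size of the Jumps

We return to problem (1). The multiplier belonging to $n$ depends on the noise, so all values of $\lambda$ have to be controlled at once. Let

$$U(\lambda,\delta)=\{v\in V\mid|\lambda_v-\lambda|\le\delta\},\qquad s_0=\lceil5\log_2N\rceil$$

**Proposition 8.** *There are $L$ and $\delta_0\in(0,1)$, depending only on $\sigma$, with the following property. Tile the plane by* **blocks** *of side $L$. For large $N$, with probability at least $1-1/N$,*

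(∗) *for every $\lambda\in\mathbb R$ and every connected set of $s_0$ blocks, fewer than half of these blocks meet $U(\lambda,\delta_0/2)$.*

*Proof:* Extend the problem to $\mathbb Z^2$, with zero weights on the new edges. Call a block $Q$ **open** at $\lambda$ iff $x^1(7Q)$ for the data $h-\lambda+\delta_0$ and $x^0(7Q)$ for the data $h-\lambda-\delta_0$ differ on $Q$. By monotonicity, a block meeting $U(\lambda,\delta_0)$ is open.

Shifting the mean by $\delta_0$ on $7Q$ changes the law of the data by at most $7L\delta_0/(2\sigma)$ in total variation. So the expected number of pixels of $Q$ at which the two labelings differ is at most $\rho_j+7L^3\delta_0/\sigma$. By Theorem 7 we can choose $L$, and then $\delta_0$, so that this is at most $44^{-98}$.

At most $11^s$ connected sets of $s$ blocks contain a given block. Among any $s/2$ blocks, at least $s/98$ have disjoint squares $7Q$ and are thus open independently. Hence, for fixed $\lambda$,

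$$\Pr[\text{a given block lies in a connected set of }s\text{ blocks, at least half of them open}]\le 11^s\,2^s\,44^{-s}=2^{-s} \tag{9}$$

It suffices to consider $\lambda\in\delta_0\mathbb Z$ and the sets $U(\lambda,\delta_0)$. Except with probability $o(1/N)$, we have $|Z_v|\le N$ for all $v$. Then $U(\lambda,\delta_0)$ is empty unless $\lambda$ lies within $\sigma N+5$ of some $a_v$. This leaves a fixed set of $O(N^2)$ values. A union bound over these values and the blocks meeting $V$ gives $O(N^32^{-s_0})=o(1/N)$. □

We also use a standard consequence of the planar separator theorem [20]. Any $s$ pixels can be put, in polynomial time, in a **narrow order**, in which $O(\sqrt s)$ edges join each prefix to the remaining pixels. To obtain it, list a separator first and then the two sides recursively.

**Theorem 9.** *For every $a$ and $c$ and all large $N$, with probability at least $1-1/N$, the following holds for all $n$ and all local optima. At most $C\log N$ pixels are undecided, and the bound exceeds the optimum of (1) by at most $C\sqrt{\log N}$. For uniformly random $n$, the expected number of undecided pixels is at most $C$.*

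*Proof:* A jump is connected and lies in some $U(\lambda,\delta_0/2)$. Under (∗) it meets fewer than $s_0$ blocks, so it has fewer than $L^2s_0$ pixels. Now apply Theorem 2.

Let the jump $S$ at $\lambda$ skip $n$, with $y$ as in Definition 1. Let $S'$ be the first $n-|y|$ pixels in a narrow order of $S$. The labeling $y\cup S'$ is feasible. Its value is below the bound by $\Delta_\lambda(y\cup S')$, and (3) gives

$$\Delta_\lambda(y\cup S')\le2c(S',S\setminus S')=O(\sqrt{|S|}) \tag{10}$$

Let $S_v$ be the jump containing $v$. If $|S_v|>L^2s$, then for some $\lambda\in\delta_0\mathbb Z$ we have both $|h_v-\lambda|\le5$ and the event in (9) for the block of $v$. By the Cauchy–Schwarz inequality,

$$\Pr[|S_v|>L^2s]\le2^{-s/2}\sum_{\lambda\in\delta_0\mathbb Z}\Pr[|h_v-\lambda|\le5]^{1/2}\le C2^{-s/2}$$

Hence $\mathbb E|S_v|\le C$. A jump $S$ skips $|S|-1$ values of $n$, so the number of undecided pixels summed over $n$ is at most $\sum_v|S_v|$. □

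**Example 2.** The logarithm is attained for $a\equiv0$, $c\equiv1$. Take a horizontal segment $S$ of $k$ pixels. Require $h>10$ on its upper and left neighbors, and $h<-10$ on its lower and right neighbors. For $|\lambda|\le1$ this fixes their labels. What remains is a chain whose data $\tilde h$ equal $h$, except that 1 is added at the left end and subtracted at the right end.

Require further that all prefix sums of $\tilde h$ lie in $(-\frac18,\frac18)$, and let $\lambda=\tilde h(S)/k$. Every interval $I$ then has $|\tilde h(I)-\lambda|I||<1$, which does not pay for a cut edge. So $S$ is a jump.

The requirements hold with probability at least $e^{-Ck}$, independently at about $N/(3k)$ disjoint places. If $k$ is a small multiple of $\log N$, they hold at some place with probability tending to 1. □

For ordinary images and cardinalities, the bound is much tighter than Theorem 9 states.

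**Theorem 10.** *Let $|a_v|\le A$ for all $v$, and let $\varepsilon>0$. With probability tending to 1, for all $n\in[\varepsilon N,(1-\varepsilon)N]$, the bound at a local optimum exceeds the optimum of (1) by $O(N^{-1}\log^2N)$. The constant depends on $\sigma$, $A$ and $\varepsilon$.*

*Proof:* Since $|\lambda_v-h_v|\le4$, there is a constant $A'$ such that, with probability tending to 1, all jumps skipping such $n$ have $|\lambda|\le A'$.

Take $\lfloor m/3\rfloor^2$ disjoint $3\times3$ squares. Call the center $v$ of a square *isolated* iff its four neighbors have $h>A'+4$. Put $\hat h_v=h_v+\sum_uc_{uv}$. Any interval of length $\gamma$ in $[-A'-1,A']$ contains $\hat h_v$ with $v$ isolated with probability at least a constant times $\gamma$, independently for different squares.

Let $\gamma$ be a large multiple of $N^{-1}\log N$. Apply the Chernoff bound to the intervals of a partition with mesh $\gamma/2$. With probability tending to 1, every interval $[\lambda-\gamma,\lambda)$ with $|\lambda|\le A'$ then contains $\hat h_v$ for at least $L^2s_0$ isolated pixels.

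These pixels have label 0 in the least maximizer $y$ of $F_\lambda$, and they are not adjacent to each other. Switching one of them on raises $\Delta_\lambda$ by at most $\gamma$. Switch on $n-|y|<L^2s_0$ of them. □

## 6 Solving the Problem Exactly

An optimal labeling need not agree with the relaxation on the decided pixels, so enumerating the labelings of the jump is not enough. However, it can disagree only at a few pixels whose thresholds are far from $\lambda$.

**Proposition 11.** *Let $y$ maximize $F_\lambda$ and let $\delta>0$. Every labeling $x$ differs from $y$ in at most $2\Delta_\lambda(x)/\delta$ pixels outside $U(\lambda,\delta)$.*

*Proof:* The labeling $y^+=\{v\mid\lambda_v\ge\lambda-\delta\}$ maximizes $F_{\lambda-\delta}$. By supermodularity, $F_{\lambda-\delta}(x\cap y^+)\ge F_{\lambda-\delta}(x)$. Hence

$$\Delta_\lambda(x)\ge F_\lambda(x\cap y^+)-F_\lambda(x)\ge\delta\,|x\setminus y^+|$$

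This bounds the number of disagreements with $\lambda_v<\lambda-\delta$. Those with $\lambda_v>\lambda+\delta$ are bounded symmetrically. □

Guessing these pixels would take superpolynomial time. In the spirit of Baker's shifting technique [21], we guess only their coordinates modulo a small number.

---

**Algorithm 1** (exact solution of (1))

1. Compute the thresholds. Let $\lambda$ be the $n$-th largest, $y=\{v\mid\lambda_v>\lambda\}$ and $S=\{v\mid\lambda_v=\lambda\}$.
2. Let $S'$ be the first $n-|y|$ pixels in a narrow order of $S$.
3. Set $\delta=(\log N)^{-1/4}$, $P=\lceil\log N\rceil$ and $k=\min\{P^2,\lfloor2\Delta_\lambda(y\cup S')/\delta\rfloor\}$.
4. **for** each set $K$ of $k$ residue classes of $\mathbb Z^2$ modulo $P\mathbb Z^2$ **do**
   - Let $W$ consist of $U(\lambda,\delta)$ and all pixels in the classes $K$.
   - Minimize $\Delta_\lambda(x)$ subject to $|x|=n$ and $x=y$ outside $W$.
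5. Return the best labeling found.

---

**Theorem 12.** *Algorithm 1 always returns a solution of (1). For every $a$ and $c$ and all large $N$, with probability at least $1-1/N$, it needs for every $n$ only $N^{1+o(1)}$ arithmetic operations besides computing the thresholds.*

*Proof:* Among labelings of size $n$, maximizing $F$ is the same as minimizing $\Delta_\lambda$. So a solution $x^*$ has $\Delta_\lambda(x^*)\le\Delta_\lambda(y\cup S')$. By Proposition 11, some $K$ covers all pixels outside $U(\lambda,\delta)$ at which $x^*$ differs from $y$. This proves correctness.

Assume (∗), and let $N$ be so large that $\delta\le\delta_0/2$. By (10), $k=O(\log^{3/4}N)$. The loop thus has at most $P^{2k}=N^{o(1)}$ iterations.

We claim that every connected component of $W$ meets fewer than $s_0$ blocks. Otherwise there is a connected set of exactly $s_0$ blocks that all meet $W$. It lies in a square of side $Ls_0=O(P)$, so it contains $O(k)=o(s_0)$ pixels of the classes $K$. More than half of its blocks then meet $U(\lambda,\delta)$, contrary to (∗). So the largest component has $s=O(\log N)$ pixels.

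No edge joins two components. Hence $\Delta_\lambda(x)$ is the sum, over the components, of the non-negative cost of changing $y$ on that component alone. For each component and each integer $d\in[-s,s]$, we compute the least cost of changing its number of ones by $d$. Dynamic programming along a narrow order does this in $2^{O(\sqrt s)}=N^{o(1)}$ operations. It stores the count so far and the labels of the processed pixels that have unprocessed neighbors.

It remains to choose one change $d_i$ per component so that $\sum_id_i=n-|y|$. This number lies in $[0,s]$, because $S$ is connected and contained in $W$. We use a standard exchange argument, cf. [22]. Take an optimal choice with the fewest non-zero $d_i$. They can be ordered so that all partial sums lie in $[-s,s]$: take a positive term when the sum so far is non-positive and a negative term otherwise, as long as both kinds remain. If there were more than $2s$ terms, two partial sums would coincide. The changes between them could then be undone without increasing the cost.

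So at most $2s$ terms are non-zero, and in any order the partial sums lie in $[-2s^2,2s^2]$. Dynamic programming over the components, restricted to this range, takes $O(Ns^3)$ operations. □

Event (∗) does not depend on $n$. Running the algorithm for all $n$ therefore maximizes $F(x)+g(|x|)$ for an arbitrary function $g$, with high probability in $N^{2+o(1)}$ operations after the parametric max-flow.

## 7 Three Dimensions

Let $V=\{0,\dots,m+1\}^3$ be the 6-connected grid, with $N=|V|$ and $c\equiv1$. Let $a=0$ on the inner cube $\Lambda=\{1,\dots,m\}^3$ and $a=m$ on the frame $V\setminus\Lambda$.

**Theorem 13.** *There is $\sigma_0>0$ such that for every $\sigma\in(0,\sigma_0]$, with probability tending to 1, some jump has at least $N/5000$ voxels. For each $n$ that it skips, all these voxels are undecided at every local optimum.*

Call a finite set $A\subset\mathbb Z^3$ a **droplet** iff both it and its complement are connected. Let $|\partial A|$ be the number of edges leaving it. The isoperimetric inequality says $|\partial A|\ge6|A|^{2/3}$. We use two published results, whose constants are absolute.

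- (Fisher, Fröhlich and Spencer [23]; see also [18].) The supremum of $|Z(A)|/|\partial A|$ over the droplets containing the origin has finite expectation.
- (Talagrand's comparison inequality [24, §8.5–8.6].) Let $X_A$ be indexed by a finite family of sets containing $\emptyset$. Suppose $X_\emptyset=0$ and $\Pr[|X_A-X_B|>t]\le2\exp(-t^2/(2\sigma^2|A\triangle B|))$. Then with probability at least $1-2e^{-u^2}$,
$$\max_A|X_A|\le C\sigma\big(\mathbb E\max_AZ(A)+u\max_A|A|^{1/2}\big)$$

*Proof:* Let $\lambda_1=40/m$. With probability tending to 1, the frame has label 1 for all $\lambda\in[0,\lambda_1]$. Up to terms not depending on $x$, the maximum of $F_\lambda$ is then

$$M_\lambda(Z)=\max_x\Big[\sum_{v\in\Lambda}(\sigma Z_v-\lambda)(x_v-\tfrac12)-\sum_{uv}|x_u-x_v|\Big]$$

where $x=1$ outside $\Lambda$. We show that the number of zeros of a maximizer avoids a long interval, and that it crosses this interval between $0$ and $\lambda_1$.

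*Flipping the noise.* Following [18], let $Z^A$ be $Z$ with its signs reversed on $A\subseteq\Lambda$, and let $X_A(\lambda)=M_\lambda(Z^A)-M_\lambda(Z)$. Given the noise outside $A\triangle B$, the difference $X_A-X_B$ is an odd function of the remaining noise, with Lipschitz constant $\sigma|A\triangle B|^{1/2}$. By Gaussian concentration, the comparison inequality applies.

Use it for the droplets $A\ni v$ with $s\le|\partial A|<2s$, taking for $u$ a small multiple of $s^{1/4}/\sigma$. Then sum over dyadic ranges of $s$. For small $\sigma$, fixed $\lambda$ and all $s\ge1$, this gives

$$\Pr\big[\,|X_A(\lambda)|>\tfrac14|\partial A|\text{ for some droplet }A\ni v\text{ with }|\partial A|\ge s\,\big]\le Ce^{-\kappa\sqrt s/\sigma^2} \tag{11}$$

Here $C,\kappa>0$ are absolute, and the same holds with any box in place of $\Lambda$.

Let $s_1=\lceil\log^3m\rceil$. The function $X_A(\lambda)$ is $m^3$-Lipschitz in $\lambda$. Take a union bound over $v$ and over a net of mesh $m^{-3}$ in $[0,\lambda_1]$. With probability tending to 1,

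$$|X_A(\lambda)|\le\tfrac12|\partial A|\quad\text{for all }\lambda\in[0,\lambda_1]\text{ and all droplets }A\subseteq\Lambda\text{ with }|\partial A|\ge s_1 \tag{12}$$

*Large components of zeros.* Let $x$ be a maximizer at $\lambda\in[0,\lambda_1]$. Take a connected component of its zeros and fill its holes. The result is a droplet $A\subseteq\Lambda$, and $x$ cuts all edges leaving $A$. Let $\nu$ be the number of zeros in $A$. Reversing both the labels and the noise on $A$ shows that

$$X_A(\lambda)\ge|\partial A|-\lambda\nu \tag{13}$$

If $|\partial A|\ge s_1$, then (12) gives $\lambda\nu\ge|\partial A|/2\ge3\nu^{2/3}$. This is impossible for $\lambda=0$. For $\lambda>0$ it implies $\nu\ge27/\lambda_1^3>4\cdot10^{-4}m^3$.

*Small components of zeros.* Let $\Lambda_v$ be the part of $\Lambda$ within $\ell_\infty$-distance $s_1$ of $v$. Call $v$ *bad* iff it has label 0 in the least maximizer on $\Lambda_v$ at $\lambda_1$, with outside labels 1. By monotonicity, every voxel of a component with $|\partial A|<s_1$ is bad.

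If $\lambda_1$ is replaced by $0$, then (13) and (11) with $s=1$ bound the probability of being bad by $Ce^{-\kappa/\sigma^2}$. This is at most $10^{-5}$ for small $\sigma$. Restoring $\lambda_1$ changes the law of the data on $\Lambda_v$ by $O(\lambda_1s_1^{3/2})=o(1)$ in total variation. Voxels at distance more than $2s_1$ are bad independently. By Chebyshev's inequality, at most $10^{-4}m^3$ voxels are bad, with probability tending to 1.

Thus every maximizer at every $\lambda\in[0,\lambda_1]$ has either at most $10^{-4}m^3$ or at least $4\cdot10^{-4}m^3$ zeros. At $\lambda=0$ the first case holds. By symmetry we may assume the same for the noise $-Z$.

*The second case holds at $\lambda_1$.* Otherwise a maximizer at $\lambda_1$ has $\sum_{v\in\Lambda}(x_v-\frac12)\ge m^3/4$, and so

$$M_{\lambda_1}(Z)\le M_0(Z)-10m^2$$

Now take a maximizer for $-Z$ at $\lambda=0$, which consists mostly of ones, and reverse its labels on $\Lambda$. This cuts at most $6m^2$ new edges. Together with (12) for $A=\Lambda$, we get

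$$M_{\lambda_1}(Z)\ge M_0(-Z)-6m^2\ge M_0(Z)-9m^2$$

which is a contradiction. Hence some jump has at least $3\cdot10^{-4}m^3$ voxels, which exceeds $N/5000$ for large $m$. The last claim is Theorem 2. □

Adding zero constraints as in [1, §9] cannot improve the bound here, as long as the cardinality constraint is coupled only to single variables. The reason is that the marginals of a mixture of the two labelings $y$ and $y\cup S$ are feasible for every such tightening.

## 8 Conclusion

The accuracy observed in [1, Example 5] does not depend on a favorable image. In two dimensions, Gaussian noise of any fixed variance makes the relaxation nearly exact for every image, and it makes the exact problem tractable with high probability. In three dimensions, weak noise does not rescue the relaxation.

The results have the following limits:

- They are asymptotic. Our constants grow extremely fast as $\sigma\to0$, and they do not predict the particular errors reported in [1].
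- The edge weights may depend on the clean image but not on the noise. Weights computed from the observed image are not covered.
- Theorems 2, 9 and 10 describe local optima. They say nothing about how fast diffusion approaches one.
- Theorem 13 concerns this relaxation only. Whether (1) can be solved in polynomial time on noisy volumes remains open.
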